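# Limits of Variance Estimation in Large Networks (k-star Counts under Lipschitz Graphons)

Claude

*Autonomous unpublished manuscript*

## 1 Inconsistency of Every Variance Estimate on Large k-star Counts

**Theorem 1.1.** *Fix $B\ge10$. Let $\mathcal W$ be the class of symmetric $w:[0,1]^2\to[0,B]$ that have integral one and are $B$-Lipschitz in each variable. Let $G_n$ have independent uniform latent positions $\xi_1,\dots,\xi_n$ and, given these, independent edges $A_{ij}\sim\mathrm{Bernoulli}(\rho\,w(\xi_i,\xi_j))$, where $d=n\rho\in[1,n/(2B)]$. Let $Z_{n-1}$ be the number of $k$-stars on the first $n-1$ nodes divided by $(n-1)\binom{n-2}{k}\rho^k$, and let $V(w)=\mathrm{Var}(Z_{n-1})$. Put $L=\log n$ and*

$$
\Lambda=\begin{cases}\sqrt d\,L^{3/2},& d\ge L,\\[2pt] \big(L/\log(eL/d)\big)^2,& d\le L,\end{cases}
\qquad\qquad k_*=\frac{\Lambda}{\log\Lambda}. \tag{1}
$$

*There is $C_0=C_0(B)$ such that, for large $n$ and $C_0k_*\le k\le\sqrt n$, there are graphons $w_i(x,y)=g_i(x)g_i(y)$ in $\mathcal W$, $i=0,1$, with $\mathrm{Var}\,g_i(\xi_1)\ge1/100$, whose laws $P_0,P_1$ of $G_n$ satisfy*

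$$
\mathrm{TV}(P_0,P_1)\le n^{-4}\qquad\text{and}\qquad V(w_1)\ge\Lambda^{1/3}V(w_0).
$$

*Hence, under one of these two graphons, any estimate $\hat V$ has $\hat V/V\notin[\Lambda^{-1/7},\Lambda^{1/7}]$ with probability at least $1/2-n^{-4}$, even if $\rho$ is known.*

Lin's note on $k$-cycles and $k$-stars compares the expectation of the network jackknife with $V$ under the condition $k^2\ll n$. (Its normalization of stars differs from ours by a factor $k+1$.) We ask how much of that range allows $V$ to be estimated from one graph by any method. Call $\hat V$ *consistent over a class* if $\hat V/V\to1$ in probability, uniformly over the class. Theorem 1.1 shows that no estimate is consistent over $\mathcal W$ throughout $k^2\ll n$ when $d=o(n/\log n)$.

Theorem 2.1 gives a matching estimate, and Theorem 3.1 gives a second obstruction near regular graphons. For $2\le k=o(\sqrt n)$ the three results combine as follows, where $\mathcal W^+$ is the nondegenerate subclass defined in Theorem 2.1.

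| Class | Mean degree | A consistent estimate exists | None exists |
|---|---|---|---|
| $\mathcal W^+$ | $1\le d\le n/(2B)$ | $k\le c_0k_*$ | $k\ge C_0k_*$ |
| $\mathcal W$ | $d=o(\sqrt n)$ | $k\le c_0k_*$ | $k\ge C_0k_*$ |
| $\mathcal W$ | $d\gtrsim\sqrt n$ | $k=o(\rho^{-1/2})$ | $k\asymp\rho^{-1/2}$ |

The threshold $k_*$ has order $\log^2n/(\log\log n)^3$ at bounded degree and $\sqrt{d\log n}$ at polynomial degree. We do not match the constants $c_0$ and $C_0$.

For fixed stars, Lin, Lunde and Sarkar (2020) prove consistency of the jackknife, building on Bickel, Chen and Levina (2011). Juergens (2025) treats the jackknife for generalized U-statistics dominated by their linear term. Le Minh (2026) characterizes consistency of the unbiased variance estimate for exchangeable arrays and kernels of fixed order. Limit laws for cycles of growing length appear in arXiv:2612.39910. We know of no earlier threshold in the motif size that applies to all variance estimates.

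Our method, moment matching paired with polynomial approximation, comes from Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Wu and Yang (2016). Its closest use is by Vinayak, Kong, Valiant and Kakade (2019), who estimate a binomial mixing law in Wasserstein distance. Matching about $\log n$ moments on a window of width $\sqrt{(\log n)/d}$ follows their lower bound. Here the loss is relative, and it is governed by the unknown upper end of the degree function.

**Proof 1.1.**

In all proofs $n$ is large, $2\le k\le\sqrt n$, $N=n-1$, $t=k^2/d$, and $(x)_j$ is the falling factorial. Implied constants depend only on $B$ unless stated otherwise. Put

$$
\kappa=e\max(1,L/d),\qquad m=L/\log\kappa,\qquad R=\min(1,\sqrt{L/d}).
$$

In both cases of (1),

$$
\Lambda=m^2/R\to\infty,\qquad dR^2=eL/\kappa,\qquad \log\Lambda\le m,\qquad k_*\ge\sqrt{dL}. \tag{2}
$$

Denote the degree function by $g(x)=\int w(x,y)\,dy$, its maximum by $b\in[1,B]$, and its moments by $\mu_j=\int g^j$. Let

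$$
h(y)=\int w(x,y)g(x)^{k-1}dx,\qquad u=g^k+kh,\qquad \tau=\mathrm{Var}\,u(\xi_1),\qquad H=\int g^{k-1}h. \tag{3}
$$

The sequence $\mu_j$ is log-convex and $\mu_0=\mu_1=1$. Since $g$ is $B$-Lipschitz, $g\ge b-1/(2j)$ on an interval of length $1/(2Bj)$, and there $g^j\ge b^j/2$. Thus, for $j\ge1$,

$$
\mu_{j-1}\le\mu_j\le B\mu_{j-1},\qquad h\le B\mu_k,\qquad b^j\le4Bj\,\mu_j,\qquad \mu_j^2\le\mu_{2j}\le4Bj\,\mu_j^2. \tag{4}
$$

*The true variance.* We count overlaps of roots and leaves as in Lin's note, keeping the errors uniform in $k$. For a star $S$ with $j$ leaves, let $X_S$ be $\rho^{-j}$ times the indicator that its edges are present, so $EX_S=\mu_j$. Then $V$ is the average of $EX_SX_{S'}-\mu_k^2$ over two independent uniform $k$-stars on $N$ nodes, and disjoint pairs contribute zero. By a union bound, two independent uniform subsets of $M$ points, of given sizes at most $j$, satisfy

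$$
P(\text{exactly } r\text{ common points})\le\frac{(j^2/M)^r}{r!}. \tag{5}
$$

The roots coincide with probability $1/N$. Given this, the stars share $r$ leaves with probability

$$
p_r=\frac{(k)_r^2}{r!}\,\frac{(N-1-k)_{k-r}}{(N-1)_k},
$$

and then $EX_SX_{S'}=\rho^{-r}\mu_{2k-r}$.

If the roots differ, each star has the other root as a leaf with probability $k/(N-1)$, independently. Let $s_1\in\{0,1,2\}$ count these events, and let $s_2$ count common leaves. The leading cases are:

| $(s_1,s_2)$ | Probability, up to a factor $1+O(k^2/n)$ | $EX_SX_{S'}$ |
|---|---|---|
| $(0,1)$ | $k^2/N$ | $\int h^2$ |
| $(1,0)$ | $2k/N$ | $\int g^kh$ |
| $(2,0)$ | $k^2/N^2$ | $H/\rho$ |

In every case with distinct roots, $EX_SX_{S'}\le B^{2s_2+1}\mu_k^2$, with an extra factor $\rho^{-1}$ if $s_1=2$. By (5) and $d\ge1$, the remaining overlaps contribute $O(k^4\mu_k^2/n^2)$ to $V$.

The stars meet with probability $(k+1)^2/N+O(k^4/n^2)$, and $\int u=(k+1)\mu_k$. Also $(1-p_0)\mu_{2k}\lesssim k^3\mu_k^2/n$ by (4) and (5). Collecting terms gives

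$$
NV=\tau+Q+\frac{k^2}{N\rho}H+O\!\left(\frac{k^4\mu_k^2}{n}\right),\qquad Q=\sum_{r=1}^kp_r\rho^{-r}\mu_{2k-r}. \tag{6}
$$

Since $(k)_r\ge(k/e)^r$ and $k^2\le n$, we have $p_r\rho^{-r}\gtrsim(t/e^2)^r/r!$. Moreover $\mu_{2k-r}\ge B^{-r}\mu_{2k}$. The terms $r=1,2$ give

$$
Q\gtrsim(t+t^2)\mu_{2k}. \tag{7}
$$

If $k\to\infty$ and $t\ge3e^3B\log k$, the term $r=\min(k,\lfloor t/(e^3B)\rfloor)$ gives $Q\gtrsim e^r\mu_{2k}\gtrsim k^3\mu_{2k}$. All other terms of (6) are $O(k^2\mu_{2k})$. So, uniformly over $\mathcal W$,

$$
NV=(1+o(1))\,Q\qquad\text{if } k\to\infty\text{ and } t\ge3e^3B\log k. \tag{8}
$$

*The two graphons.* Let $\ell=\lceil20m\rceil\le21m$ and $\delta=(\log\Lambda)^2/(8\ell^2)\le1$. Lagrange interpolation at $y_i=\cos(i\pi/\ell)$, $0\le i\le\ell$, gives

$$
q(1+\delta)=\sum_{i=0}^{\ell}\lambda_iq(y_i)\qquad\text{for all polynomials } q\text{ of degree at most }\ell, \tag{9}
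$$

where $\lambda_i$ has sign $(-1)^i$. The Chebyshev polynomial $T_\ell$ has $T_\ell(y_i)=(-1)^i$, so

$$
\sum_i|\lambda_i|=T_\ell(1+\delta)\le e^{\ell\sqrt{2\delta}}=\Lambda^{1/2}.
$$

Consider the measure with masses $\lambda_i$ at $y_i$ for even $i$, and the measure with mass $1$ at $1+\delta$ and masses $|\lambda_i|$ at $y_i$ for odd $i$. By (9) they have the same moments of orders $0,\dots,\ell$. Normalize them and apply the map $y\mapsto2+R(y-1-\delta)/4$. We obtain probability measures $\nu_0,\nu_1$ on $[2-3R/4,\,2]$ with the same first $\ell$ moments, such that

$$
\nu_0\big((2-R\delta/4,\,2]\big)=0,\qquad \nu_1(\{2\})\ge\Lambda^{-1/2}. \tag{10}
$$

Let $\pi_i=\frac12\mathrm{Unif}[1,2]+\frac12\nu_i$, and let $\bar\theta\in[1,2]$ be their common mean. Let $g_i$ be the quantile function of $\pi_i$ divided by $\bar\theta$. The uniform component makes $g_i$ $2$-Lipschitz and gives $\mathrm{Var}\,g_i(\xi_1)\ge1/96$. Also $g_i\le2$ and $\int g_i=1$. Hence $w_i(x,y)=g_i(x)g_i(y)$ belongs to $\mathcal W$ and has degree function $g_i$.

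We have $R\delta/8\ge(\log\Lambda)^2/(30000\Lambda)$. For $j\ge C_0k_*$ and $C_0\ge30000$, (10) therefore gives

$$
\int(\theta/2)^jd\pi_0\le\frac1{j+1}+\frac12e^{-jR\delta/8}\le\frac{\log\Lambda}{\Lambda},
\qquad
\int(\theta/2)^jd\pi_1\ge\frac1{2\sqrt\Lambda}.
$$

So $\mu_j(w_1)/\mu_j(w_0)\ge\sqrt\Lambda/(2\log\Lambda)$ for every $j\ge k$, and the same bound holds for $Q(w_1)/Q(w_0)$. By (2), $t\ge C_0^2L$. Thus (8) applies once $C_0$ is large enough, and $V(w_1)\ge\Lambda^{1/3}V(w_0)$.

*The distance between the graph laws.* Under $P_i$, the nodes have independent weights $\theta_v\sim\pi_i$, and the edge probabilities are $\rho\theta_v\theta_{v'}/\bar\theta^2$. We change the weight law from $\pi_0$ to $\pi_1$ one node at a time.

At one such step, condition on the other weights and on the edges among the other nodes. Let $(A_v)$ be the row of the node being changed. As reference law for this row take weight $2$, so that the edge probabilities are $\alpha_v=2\rho\theta_v/\bar\theta^2\le4\rho\le1/2$. At weight $2(1+z)$ the likelihood ratio is

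$$
\prod_v(1+z\zeta_v)=\sum_rz^re_r(\zeta),\qquad \zeta_v=\frac{A_v-\alpha_v}{1-\alpha_v},
$$

where $e_r$ is the elementary symmetric polynomial. Under the reference law the $\zeta_v$ are independent and centered, with variances at most $8\rho$. So the $e_r(\zeta)$ are orthogonal, and $Ee_r(\zeta)^2\le(8d)^r/r!$.

The two mixtures of likelihood ratios differ by $\sum_{r>\ell}\Delta_re_r(\zeta)$, with $|\Delta_r|\le(3R/8)^r$. For $r>\ell$, (2) gives

$$
\frac{2edR^2}{r}\le\frac{e^2}{10}\,\frac{\log\kappa}{\kappa}\le\kappa^{-1/2}.
$$

The squared $L^2$ norm of the difference is therefore at most

$$
\sum_{r>\ell}\frac{(2dR^2)^r}{r!}\le\sum_{r>\ell}\kappa^{-r/2}\le2\kappa^{-10m}=2n^{-10}.
$$

Each step costs at most $n^{-5}$ in total variation, so $\mathrm{TV}(P_0,P_1)\le n^{-4}$. The last assertion follows because the intervals $[\Lambda^{-1/7}V(w_i),\Lambda^{1/7}V(w_i)]$, $i=0,1$, are disjoint. ∎

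## 2 Consistency of an Extrapolation Estimate on k-star Counts

**Theorem 2.1.** *In the setting of Theorem 1.1, fix $\sigma\in(0,1/10]$, and let $\mathcal W^+$ consist of the $w\in\mathcal W$ with $\tau\ge\sigma^2k^2\mu_k^2$, where $\tau$ is defined in (3). There are $c_0=c_0(B)>0$ and an explicit estimate $\hat V$, computed from $G_n,k,\rho$ and $B$, such that for $2\le k\le c_0k_*$ and $k^2=o(n)$:*

*(a) $\hat V$ is consistent over $\mathcal W^+$;*

*(b) $\hat V$ is consistent over $\mathcal W$ if also $\rho\min(k^2,d)\to0$.*

For fixed $k$ and $w$ with $d\to\infty$, (6) gives $NV\to\tau$. The condition defining $\mathcal W^+$ is thus a uniform version of the nonzero limiting variance in Lin's note. If $w(x,y)=g(x)g(y)$, then $u=g^k+k\mu_kg$ and $\tau\ge k^2\mu_k^2\,\mathrm{Var}\,g(\xi_1)$. So both graphons of Theorem 1.1 lie in $\mathcal W^+$.

The estimate can be consistent for stars that do not occur in the graph. If $d\le L$, a Chernoff bound shows that all degrees are at most $6BL$ with probability tending to one, while $k_*/L\to\infty$. For $6BL<k\le c_0k_*$, the jackknife is then zero with probability tending to one, and yet $\hat V/V\to1$.

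**Proof 2.1.**

Take disjoint node sets $I,U_1,U_2$ of size $M=\lfloor n/3\rfloor$. For $U\in\{U_1,U_2\}$, denote by $D_v$ the number of neighbors of $v$ in $U$, and put

$$
Y_{i,l}=\frac{(D_i)_l}{(M)_l\,\rho^l},\qquad i\in I.
$$

This is a normalized count of $l$-stars with root $i$, and $E(Y_{i,l}\mid\xi_I)=g(\xi_i)^l$. The definition of $\hat V$ depends on the known value of $t$.

**Case 1: $t>L/128$.** Here we extrapolate from stars with at most $J=\lfloor\sqrt\Lambda/40\rfloor$ leaves, using $U=U_1$.

Put $\epsilon=1/(384e^3B)$ and $c_0=\epsilon/12$. If $d\ge L$, the inequalities $\sqrt{dL/128}<k\le c_0k_*$ imply $\log\Lambda\le\epsilon L$. If $d\le L$, then $\Lambda\le L^2$. In both cases,

$$
k\to\infty,\qquad k\le\Lambda\le n^\epsilon,\qquad d\le\Lambda^2\le n^{2\epsilon}. \tag{11}
$$

In particular $t\ge3e^3B\log k$. By (8), it suffices to estimate $\mu_k,\dots,\mu_{2k}$ simultaneously with relative error $o(1)$.

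*Approximating the powers.* We use the approximation of Newman and Rivlin (1976), with the probabilistic argument found in Sachdeva and Vishnoi (2014). For $X\sim\mathrm{Bin}(2j,1/2)$ we have $\cos^{2j}(\phi/2)=E\cos((X-j)\phi)$. Thus $x^j=E\,T_{|X-j|}(2x-1)$ on $[0,1]$. Define

$$
q_j(x)=E\big[T_{|X-j|}(2x-1)\,\mathbf 1\{|X-j|\le J\}\big]=\sum_{l=0}^Jq_{j,l}\,x^l.
$$

For $j\le2k$ we have $J^2/j\ge\Lambda/(4000k)\ge5\log\Lambda$. Hoeffding's inequality gives

$$
\sup_{[0,1]}|q_j(x)-x^j|\le2e^{-J^2/j}\le k^{-4}. \tag{12}
$$

The classical formula $\max_{[-1,1]}|T_l^{(r)}|=\prod_{i=0}^{r-1}(l^2-i^2)/(2i+1)$ (Rivlin, 1990) gives

$$
\sup_{[0,1]}|q_j^{(r)}|\le(2J^2)^r/r!,\qquad r\ge0. \tag{13}
$$

*Estimating at a given scale.* For $\beta\in[1,B]$, define

$$
\psi_i=\sum_{l=0}^Jq_{j,l}\,\beta^{-l}Y_{i,l},\qquad \Psi_j(\beta)=\frac1M\sum_{i\in I}\psi_i.
$$

Suppose $\beta\ge b$. Then $|E\Psi_j(\beta)-\mu_j/\beta^j|\le k^{-4}$ by (12).

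To bound the variance, write $F(x)=q_j(x/(\rho\beta))$ and $\alpha_i=\rho g(\xi_i)$. The ratio $(D_i)_l/(M)_l$ is the average of $\prod_vA_{iv}$ over $l$-subsets of $U$. Centering each factor gives

$$
\psi_i=\sum_{r=0}^J\frac{F^{(r)}(\alpha_i)}{(M)_r}\,e_r\big((A_{iv}-\alpha_i)_{v\in U}\big).
$$

Given $\xi_I$, the columns $(A_{iv})_{i\in I}$ are independent and identically distributed over $v\in U$. Hence

$$
\mathrm{Cov}(\psi_i,\psi_{i'}\mid\xi_I)=\sum_{r=1}^J\frac{F^{(r)}(\alpha_i)F^{(r)}(\alpha_{i'})}{r!\,(M)_r}\,\mathrm{Cov}(A_{iv},A_{i'v}\mid\xi_I)^r. \tag{14}
$$

The covariance on the right is at most $\rho\beta$ if $i=i'$, and at most $B^2\rho^2$ in absolute value otherwise. By (11), $(M)_r\ge(n/4)^r$ and $B^2\rho\le1$. So (13) bounds the absolute value of (14) by $\Sigma$ if $i=i'$, and by $B^2\rho\Sigma$ otherwise, where

$$
\Sigma=\sum_{r=0}^J\frac{(16J^4/d)^r}{(r!)^3}.
$$

The cube of the factorial is the source of the power $L^{3/2}$ in (1). If $d\ge L$, then

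$$
\Sigma\le\exp\{3(16J^4/d)^{1/3}\}\le n^{1/5}.
$$

If $d\le L$, then $J\le m/40\le L$. Writing each term as $(16J/d)^r(J^r/r!)^3$ gives

$$
\Sigma\le(16e^3L/d)^J\le\kappa^{6J}\le n^{1/5}.
$$

The conditional means $q_j(g(\xi_i)/\beta)$ are independent and bounded by one. Therefore, for $\beta\ge b$,

$$
\mathrm{Var}\,\Psi_j(\beta)\le(1+\Sigma)/M+B^2\rho\Sigma\le n^{-1/2}. \tag{15}
$$

*Choosing the scale.* Consider the $O(k)$ grid points $B(1+1/k)^{-l}$, $l\ge0$, that lie in $[1,B]$. Let $\hat\beta$ be the largest one with $\min_{k\le j\le2k}\Psi_j(\hat\beta)\ge k^{-2}$. Put

$$
\hat\mu_j=\hat\beta^j\Psi_j(\hat\beta),\qquad \hat V=\frac1N\sum_{r=1}^kp_r\rho^{-r}\hat\mu_{2k-r},
$$

and set $\hat V=0$ if no grid point qualifies.

By (15) and Chebyshev's inequality, outside an event of probability $O(k^{10}n^{-1/2})=o(1)$,

$$
|\Psi_j(\beta)-\mu_j/\beta^j|\le2k^{-4}\quad\text{for all } k\le j\le2k\text{ and all grid points }\beta\ge b. \tag{16}
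$$

The smallest grid point $\beta\ge b$ is at most $b(1+1/k)$. At that point (4) gives $\mu_j/\beta^j\ge1/(8e^2Bk)$, so it qualifies when (16) holds. Thus $\hat\beta\ge b$, and (16) applies at $\hat\beta$. It yields $|\hat\mu_j-\mu_j|\le2k^{-2}\hat\mu_j$ for all $k\le j\le2k$. With (8), this proves consistency over $\mathcal W$ in Case 1.

**Case 2: $t\le L/128$.** Here we estimate each term of (6). Put $K=e^{16t}\le n^{1/8}$ and

$$
W=\tau+Q+\frac{k^2}{N\rho}H,\qquad
\gamma=\frac{k^4\mu_k^2}{n}+\frac{k^2K\mu_{2k}}{n}+\frac{tKb^{2k}}{\sqrt n}.
$$

We first show that, uniformly over the class in question,

$$
(1+k/d)\,\gamma=o(W). \tag{17}
$$

Under (a), $W\ge\sigma^2k^2\mu_k^2$, and (4) gives

$$
\sigma^2\gamma/W\lesssim k^2/n+kK/n+tK/\sqrt n\to0.
$$

Under (b), (4) and (7) give

$$
\gamma/W\lesssim\rho\min(k^2,d)+\rho K+kK/\sqrt n.
$$

If $d\le\sqrt n$, this tends to zero because $\rho\le n^{-1/2}$ and $k\le n^{1/4}\sqrt L$. If $d>\sqrt n$, then $\rho d>1$, so the hypothesis forces $k^2\rho\to0$. Then $t\to0$, $K$ is bounded and $\rho\to0$, and the bound again tends to zero. Finally, $k/d\le1$ unless $d<L$. In that event $k\le L$ and both displayed bounds are $O(n^{-1/4})$. This proves (17).

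*The term $Q$.* Let $1\le j\le2k$ and $0\le\phi\le B$. Let $Z^\phi_j$ be the average of $\phi(\xi_{\mathrm{root}(S)})X_S$ over the $j$-stars in $U$. For two stars that meet, the covariance of the summands is at most $B^2EX_SX_{S'}$. Given a common root, (5) bounds the average of $EX_SX_{S'}$ by $K\mu_{2j}$. Distinct roots are bounded as in Proof 1.1. Hence

$$
\mathrm{Var}\,Z_j^\phi\lesssim(K\mu_{2j}+k^2\mu_j^2)/n. \tag{18}
$$

Take $\hat\mu_j=Z_j^\phi$ with $\phi=1$ and $U=U_1$. It is unbiased, and by (4) its relative variance is $O((kK+k^2)/n)=o(1)$. So $\hat Q=\sum_{r=1}^kp_r\rho^{-r}\hat\mu_{2k-r}$ satisfies

$$
E|\hat Q-Q|=o(W). \tag{19}
$$

*Root and leaf counts.* For $i\in I$, the normalized count of stars with $i$ as a leaf is

$$
Y^i=\frac1{M\rho}\sum_{v\in U}A_{iv}\,\omega_v,\qquad \omega_v=\frac{(D_v)_{k-1}}{(M-1)_{k-1}\,\rho^{k-1}}.
$$

It has $E(Y^i\mid\xi_I)=h(\xi_i)$, and $E\omega_v^2\le K\mu_{2k}$ by (5). Let $\Gamma$ be the covariance matrix, given $\xi_I$, of one of the vectors $(Y_{i,k-1})_i$, $(Y_{i,k})_i$, $(kY^i)_i$ or $(Y_{i,k}+kY^i)_i$. We claim that its Frobenius norm satisfies

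$$
\|\Gamma\|_F\lesssim M\gamma. \tag{20}
$$

Condition further on $\xi_U$ and on the edges inside $U$. The coordinates become independent. So $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the covariance matrix of the new conditional means and $\Gamma_2$ is diagonal. Since $\|\Gamma_1\|_F\le\mathrm{tr}\,\Gamma_1$,

$$
\|\Gamma\|_F/M\le\max_i(\Gamma_1)_{ii}+M^{-1/2}\max_i(\Gamma_2)_{ii}.
$$

For the two root counts, (4) and (5) give

$$
(\Gamma_1)_{ii}\le b^{2k}\big(e^{B^2k^2/M}-1\big)\lesssim\frac{k^4\mu_k^2}{n},\qquad
(\Gamma_2)_{ii}\le\Gamma_{ii}\le b^{2k}(e^{4t}-1)\lesssim tKb^{2k}.
$$

For $kY^i$, the conditional mean is $kZ^\phi_{k-1}$ with $\phi=w(\xi_i,\cdot)$. Using (18),

$$
(\Gamma_1)_{ii}\lesssim\frac{k^2K\mu_{2k}+k^4\mu_k^2}{n},\qquad
(\Gamma_2)_{ii}\le\frac{Bk^2}{M\rho}E\omega_v^2\lesssim tKb^{2k}.
$$

For the sum of two vectors, these diagonal entries are at most twice the sums of the separate entries. This proves (20).

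Now let $x,x'$ be two such vectors, computed from $U_1$ and $U_2$ respectively. Given $\xi_I$ they are independent, with means $f,f'$ and covariance matrices $\Gamma,\Gamma'$. Write $\langle x,x'\rangle=M^{-1}\sum_ix_ix_i'$, with norm $\|\cdot\|$. For an orthogonal projection $\Pi$, the variable $\langle\Pi x,\Pi x'\rangle$ has conditional mean $\langle\Pi f,\Pi f'\rangle$. By (20), its conditional variance is

$$
\frac{(\Pi f)^\top\Gamma'\Pi f+(\Pi f')^\top\Gamma\Pi f'+\mathrm{tr}(\Pi\Gamma\Pi\Gamma')}{M^2}
\lesssim\gamma\big(\|\Pi f\|^2+\|\Pi f'\|^2\big)+\gamma^2. \tag{21}
$$

*The term $\tau$.* Take $x,x'$ to be the two copies of $(Y_{i,k}+kY^i)_i$, let $\Pi$ subtract the average, and put $\hat\tau=\langle\Pi x,\Pi x'\rangle$. Its conditional mean is the empirical variance $\tau_I$ of the $u(\xi_i)$. We have $E\tau_I\le\tau$ and

$$
E|\tau_I-\tau|\le\|u\|_\infty\sqrt{\tau/M}+\tau/M.
$$

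By (4), $\|u\|_\infty\lesssim k\mu_k$. So (21) and (17) give

$$
E|\hat\tau-\tau|\lesssim\sqrt{\gamma\tau}+\gamma=o(W). \tag{22}
$$

*The term $H$.* Take $x=(Y_{i,k-1})_i$, $x'=(kY^i)_i$ and $\Pi$ the identity, and put $\hat H=\langle x,x'\rangle/k$. Both $\|f\|$ and $\|f'\|$ are $O(k\mu_k)$. The conditional mean of $\hat H$ is the empirical mean of $g^{k-1}h$, whose standard deviation is $O(\mu_{2k}/\sqrt n)$. By (21), (7) and (17),

$$
t\,E|\hat H-H|\lesssim t\mu_k\sqrt\gamma+\frac{t\gamma}{k}+\frac{t\mu_{2k}}{\sqrt n}
\lesssim\sqrt{\gamma W}+\frac{k\gamma}{d}+\frac{W}{\sqrt n}=o(W). \tag{23}
$$

Finally, set

$$
\hat V=\frac1N\Big(\hat\tau+\hat Q+\frac{k^2}{N\rho}\hat H\Big).
$$

Equations (19), (22) and (23) give $E|N\hat V-W|=o(W)$. Equations (6) and (17) give $NV=(1+o(1))W$. Markov's inequality completes the proof. ∎

## 3 Inconsistency of Every Variance Estimate near a Regular Graphon

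**Theorem 3.1.** *In the setting of Theorem 1.1, suppose $k\ge2$, $k^2=o(n)$, $k^2=O(d)$ and $\liminf k^2\rho>0$. Let $w^\circ(x,y)=1+\frac12\sin2\pi(x+y)$. There are $w_n\in\mathcal W$ such that every estimate with $\hat V/V(w^\circ)\to1$ in probability under $w^\circ$ satisfies*

$$
P_{w_n}\big(\hat V\le V(w_n)/2\big)\to1.
$$

*In particular, no estimate is consistent over $\mathcal W$.*

This shows that the extra condition in Theorem 2.1(b) cannot be dropped. For means of two-way arrays, Menzel (2017, Remark 4.1) showed that the variance cannot be estimated uniformly near degeneracy. The proof below uses the same mechanism, and (6) locates it at $k\asymp\rho^{-1/2}$ for stars.

**Proof 3.1.**

Implied constants may now depend on the bounds in the hypotheses, but not on the constant $a$ chosen below.

For $w^\circ$ we have $g=h=1$, so $\tau=0$ and $H=1$. By (5), $Q\le e^{2t}-1\lesssim t$. Since $t=(k^4/n)/(k^2\rho)$, equation (6) gives

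$$
NV(w^\circ)\lesssim k^4/n. \tag{24}
$$

Denote $s(x)=\sin2\pi x$ and $c(x)=\cos2\pi x$, and put $\eta=a/\sqrt n$. Keep the kernel $w^\circ$, but draw the latent positions from the density $1+\eta c$. Composing $w^\circ$ with the quantile function of this density gives an equivalent graphon $w_n$ with uniform latent positions, and $w_n$ is $2\pi$-Lipschitz in each variable.

We compute in the original coordinates, with expectations taken under $1+\eta c$. All odd moments of $s$ vanish, and

$$
Es^2=\tfrac12,\qquad Ec=\tfrac\eta2,\qquad \mathrm{Cov}(s,c)=0,\qquad \mathrm{Var}(c)=\tfrac12-\tfrac{\eta^2}4.
$$

It follows that $w_n$ has integral one, so $w_n\in\mathcal W$. It also follows that

$$
g=1+\frac\eta4s,\qquad h=Eg^{k-1}+\frac12E[sg^{k-1}]\,c+\frac12E[cg^{k-1}]\,s.
$$

The binomial expansion gives $E[sg^{k-1}]\ge(k-1)\eta/8$. Since $k\eta\to0$, we have $\|g^k-1\|_\infty=O(k\eta)$ and $\mu_k\to1$. Also $\int_0^1(g^k-1)c\,dx=0$, because $g$ is a function of $s$. Hence $\mathrm{Cov}(g^k,c)=O(k\eta^2)$, and

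$$
\sqrt\tau\ge\mathrm{Cov}(u,c)\ge\frac{k(k-1)\eta}{16}\mathrm{Var}(c)-O(k\eta^2)\ge\frac{k^2\eta}{100}.
$$

By (6),

$$
NV(w_n)\ge\big(10^{-4}a^2-O(1)\big)\,k^4/n.
$$

Comparing with (24), we can fix $a$ so that $V(w_n)\ge4V(w^\circ)$ for large $n$.

The likelihood ratio of the two laws of latent positions is $\prod_i(1+\eta c(\xi_i))$. Under the uniform law its second moment is $(1+\eta^2/2)^n\le e^{a^2/2}$. The law of the graph given the positions is the same in both models. By the Cauchy–Schwarz inequality,

$$
P_{w_n}\big(\hat V>V(w_n)/2\big)\le e^{a^2/4}\,P_{w^\circ}\big(\hat V>2V(w^\circ)\big)^{1/2}\to0.\qquad∎
$$
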